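# Bounding the False-Positive Risk of Every Convex Classifier at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to bound the false-positive rate of an intersection of arbitrarily many halfspaces from $m$ negative examples, with no assumption on their distribution. The empirical distribution can underestimate this rate by almost 1 for every $m$. The minimax bound based on the mean and covariance is always valid, but it cannot tell $K$ hyperplanes from one. We show that the sample can be turned into a single probability distribution that, with high probability, gives every convex set in $\mathbb R^d$ at least its true probability minus $\tilde O(m^{-1/d})$. This holds although convex sets have infinite VC dimension. For fixed $d$ the distribution is computed in polynomial time by semidefinite programming, and no estimator has a rate better than $m^{-1/d}$. For data in the unit ball and a margin $\gamma$, we show that the optimal dimension-independent rate is $m^{-\Theta(\gamma^2)}$.

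## 1. Introduction

In detection problems, positive examples are scarce and negative examples are plentiful. Osadchy, Hazan & Keren (2015) proposed to accept an intersection of $K$ halfspaces and to replace the negative examples by a model of their distribution. The model should upper bound the false-positive rate of whichever classifier is trained. They used the minimax risk (Marshall & Olkin, 1960; Lanckriet et al., 2003), the worst case over all distributions with a given mean and covariance.

This risk is safe, but it does not approach the true false-positive rate as data accumulate. The empirical risk does approach it for each fixed classifier, but it is unsafe when $K$ is large. We ask whether one model of the negative class can have both properties, for every $K$ and every distribution.

We show that it can, and that the model may be an ordinary probability distribution. From a sample $S$ of size $m$ drawn from any distribution $\mu$ on $\mathbb R^d$, $d\ge3$, we compute a distribution $\nu_S$ such that, with high probability,

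$$\mu(C)\le \nu_S(C)+O\Big(d\,\Big(\frac{\log m}{m}\Big)^{1/d}\Big)\qquad\text{for all convex } C .$$

In the plane the bound has one more factor of $\log m$ (Theorem 2). The computation takes polynomial time for fixed $d$ (Lemma 5), and the exponent $1/d$ is optimal (Theorem 4). With a margin $\gamma$, the dimension in the exponent is replaced by $\Theta(1/\gamma^2)$ (Theorems 3 and 5).

Uniform laws for convex sets have required assumptions on $\mu$, such as null convex boundaries (Ranga Rao, 1962), a bounded density (Dudley, 1999), or a product structure (Harms & Yoshida, 2020). The one-sided notion of approximation that we use is due to Bukh & Nivasch (2017), whose work is the closest to ours. They compress a *known* finite point set into a bounded number of points. Their guarantee does not pass from a sample to the population: the sample approximates itself perfectly and can still fail completely for $\mu$. Mustafa & Ray (2008) build weak $\epsilon$-nets from a random sample. Such a net meets every heavy convex set but does not bound its probability. To our knowledge, no distribution-free estimator with the guarantee above has been published, at any rate.

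Our estimator moves each example to a point that convex sets cannot easily cut off. Combining duality with the fractional Helly theorem follows Alon & Kleitman (1992). A direct implementation would have to search over convex sets, and even testing a weak net is intractable in $\mathbb R^3$ (Knauer & Werner, 2011). We instead relax convex sets to the solutions of a semidefinite program in the style of Lovász (1979). The main step shows that this relaxation already gives the optimal exponent. A chaining argument then passes from the sample to the population.

## 2. Background

Throughout, $d\ge2$ and $m\ge2$. The negative class has an arbitrary Borel distribution $\mu$ on $\mathbb R^d$. The sample $S=(x_1,\dots,x_m)$ is i.i.d. from $\mu$, with empirical distribution $\mu_m$. A classifier that accepts the set $C$ has false-positive rate $\mu(C)$.

Suppose a closed convex set $C$ has Mahalanobis distance $D>0$ from the mean. Its minimax risk is $1/(1+D^2)$. The supporting halfspace at the nearest point contains $C$ and has the same distance, so one hyperplane achieves the same minimax risk as $C$.

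The empirical risk fails in the other direction. Let $\mu$ be uniform on a sphere, and cut off a tiny cap around each example. The resulting intersection of $m$ halfspaces has empirical risk 0 and true risk arbitrarily close to 1. Reweighting the examples does not help, so they have to be moved.

Besides Helly's theorem and the minimax theorem, we use the following facts.

**(F1) Centerpoints** (see Matoušek, 2002). For every finitely supported distribution on $\mathbb R^k$, the convex hull of its support contains a point $c$ such that every closed halfspace containing $c$ has probability at least $1/(k+1)$.

**(F2) Sharp fractional Helly theorem** (Kalai, 1984). Let $G$ be a random convex set in $\mathbb R^k$ taking finitely many values. If $k+1$ independent copies have empty intersection with probability $p$, then some point lies in $G$ with probability at least $1-p^{1/(k+1)}$. This follows from the usual statement for finite families by repeating sets and taking a limit.

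**(F3) Relative deviations** (Vapnik and Chervonenkis; see Bousquet et al., 2004). Suppose a class of sets has at most $\Gamma$ traces on any $2m$ points. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$\mu_m(A)-\mu(A)\le2\sqrt{\mu_m(A)\,\ln(4\Gamma/\delta)/m}.$$

**(F4) Rademacher bounds** (Bartlett & Mendelson, 2002; Ledoux & Talagrand, 1991). Let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)$, with independent uniform signs $\sigma_i$. Composition with an $L$-Lipschitz function multiplies $\mathcal R$ by at most $L$. If $\mathcal F$ takes values in $[0,1]$, then with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy
$$\mathbb E_\mu f\le\mathbb E_{\mu_m}f+2\mathcal R(\mathcal F)+\sqrt{\ln(1/\delta)/(2m)}.$$

## 3. Surrogate Risk

We use a probability distribution $\nu$ as a surrogate for the negative class, and charge the classifier $C$ the risk $\nu(C)$. The *deficit* of the surrogate is
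$$\Delta(\mu,\nu)=\sup\{\mu(C)-\nu(C): C\text{ closed and convex}\}.$$
By inner regularity, the supremum over all convex Borel sets is the same.

Since $\nu$ has total mass one, a small deficit also limits overestimation. If $P$ is an intersection of $K$ closed halfspaces, its complement is a disjoint union of $K$ convex sets. Hence
$$\mu(P)-\Delta\le\nu(P)\le\mu(P)+K\Delta .$$
Every closed convex set $C$ is a countable intersection of closed halfspaces. Therefore $\Delta\to0$ implies $\nu(C)\to\mu(C)$ for each fixed $C$. A surrogate with vanishing deficit thus has both properties asked for in the introduction.

### 3.1. Relocating the negative examples

In this section the sample is fixed and sorted by first coordinate. A *cut* is an index set $T=\{i:x_i\in H\}$, where $H$ is an open halfspace. Both $\emptyset$ and $[m]$ are cuts. Put
$$G_T=\operatorname{conv}\{x_i:i\notin T\}.$$
Let $F_i$ be the hyperplane of points with the same first coordinate as $x_i$. The set $Z_i$ of *candidates* for example $i$ consists of the lexicographic minima of all nonempty sets $F_i\cap G_{T_1}\cap\dots\cap G_{T_{d-1}}$. It is finite, and it is nonempty because $x_i\in F_i\cap G_\emptyset$. Candidates have the following standard property.

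**(P)** If one or more sets $G_T$ have a common point in $F_i$, then they have a common point in $Z_i$.

To see this, let $z$ be their lexicographically least common point in $F_i$. Apply Helly's theorem in $F_i$ to these sets together with the convex set of points lexicographically smaller than $z$. It shows that at most $d-1$ of the sets already have $z$ as their least common point.

We call a tuple of cuts $(T_1,\dots,T_d)$ *blocking for $i$* if $F_i\cap G_{T_1}\cap\dots\cap G_{T_d}=\emptyset$.

**Lemma 1.** Fix $i$. For each $z\in Z_i$, let $\lambda_z$ be a distribution on cuts $T$ with $z\notin G_T$. Then there are $z_1,\dots,z_d\in Z_i$ such that independent cuts $T_l\sim\lambda_{z_l}$ are blocking for $i$ with probability at least $d^{-d}$.

*Proof.* Let $\xi$ be any distribution on $Z_i$, and let $c$ be its centerpoint in the $(d-1)$-dimensional space $F_i$. Then $c\in G_\emptyset$. By (P), some $z\in Z_i$ lies in every $G_T$ that contains $c$.

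For $T$ in the support of $\lambda_z$ we have $z\notin G_T$, so $c\notin G_T$. Some closed halfspace of $F_i$ then contains $c$ and misses $G_T$. By (F1), $\xi\{y:y\notin G_T\}\ge1/d$.

Thus every $\xi$ admits a $z$ with $\Pr_{y\sim\xi,\,T\sim\lambda_z}[y\notin G_T]\ge1/d$. By the minimax theorem, there is a mixture $\lambda=\sum_z\omega(z)\lambda_z$ with
$$\Pr_{T\sim\lambda}[y\notin G_T]\ge1/d\qquad\text{for all }y\in Z_i .$$
By (P), the inequality extends to all $y\in F_i$. Applying (F2) with $k=d-1$ shows that $d$ independent cuts from $\lambda$ are blocking with probability at least $d^{-d}$. This probability is an average over independent $z_1,\dots,z_d\sim\omega$, so some choice does at least as well. □

### 3.2. A relaxation of convex classifiers

Let $V$ be the set of triples $(i,z,T)$ in which $z\in Z_i$ and $T$ is a cut with $z\notin G_T$. Let $V_{i,z}$ be the set of triples that begin with $(i,z)$. For a vector $w$ indexed by $V$, write $w(V_{i,z})=\sum_{v\in V_{i,z}}w_v$.

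For an integer $t\ge1$, let $\mathcal W_t$ be the set of $(w,M,s)$, with $w\in[0,1]^V$, symmetric $M\in[0,1]^{V\times V}$ and $s\in[0,1]^{V\times[m]}$, that satisfy

$$M\succeq ww^\top, \tag{1}$$
$$\sum_{u\in V_{j,z}}M_{vu}\le s_{vj}\le w_v\qquad\text{for all }v\in V,\ j\in[m],\ z\in Z_j, \tag{2}$$
$$\sum_{j\in T}s_{vj}\le t\,w_v\qquad\text{for all }v=(i,z,T)\in V. \tag{3}$$

By the Schur complement, (1) is a linear matrix inequality. So $\mathcal W_t$ is compact and convex.

In the intended solutions, a subset of the examples is accepted. Setting $w_{(i,z,T)}=1$ records that example $i$ is accepted, while its candidate $z$ is removed by a cut $T$ containing at most $t$ accepted examples. The next lemma shows that even a fractional solution cannot remove all the candidates of many examples.

**Lemma 2.** Let $(w,M,s)\in\mathcal W_t$ and $a_i=\min_{z\in Z_i}w(V_{i,z})$. Then $\sum_i(a_i/d)^d\le4dt$.

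*Proof.* For $\mathbf v\in V^d$, write $w_{\mathbf v}=\prod_lw_{v_l}$. If $a_i=0$, put $B_i=\emptyset$. Otherwise normalize $w$ on each $V_{i,z}$ to obtain a distribution $\lambda_z$, and take $z_{i1},\dots,z_{id}$ from Lemma 1. Let
$$B_i\subseteq V_{i,z_{i1}}\times\dots\times V_{i,z_{id}}$$
consist of the tuples whose cuts are blocking for $i$. In both cases,
$$\sum_{\mathbf v\in B_i}w_{\mathbf v}\ge(a_i/d)^d. \tag{4}$$

For a blocking tuple, the convex set $\bigcap_lG_{T_l}$ lies strictly on one side of $F_i$. It contains $x_j$ for every $j\notin\bigcup_lT_l$. Hence $\bigcup_lT_l$ contains all $j\ge i$ or all $j\le i$. Let $B_i^+$ be the set of tuples of the first kind, and let $B_i^-=B_i\setminus B_i^+$.

Put $b=\sum_i\sum_{\mathbf v\in B_i^+}w_{\mathbf v}$. Tensor powers preserve the order between positive semidefinite matrices, so (1) gives $M^{\otimes d}\succeq(ww^\top)^{\otimes d}$. Evaluate both quadratic forms at the indicator vector of $\bigcup_iB_i^+$. Since $M$ is symmetric and has nonnegative entries,
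$$b^2\le2\sum_i\sum_{\mathbf v\in B_i^+}\sum_{j\ge i}\sum_{\mathbf u\in B_j^+}\prod_lM_{v_lu_l}\le2\sum_i\sum_{\mathbf v\in B_i^+}\sum_{j\ge i}\prod_ls_{v_lj}.$$
The second inequality enlarges each nonempty $B_j^+$ to the product set that contains it and applies (2).

Fix $\mathbf v\in B_i^+$, with cuts $T_1,\dots,T_d$. Every $j\ge i$ belongs to one of these cuts. By (2) and (3),
$$\sum_{j\ge i}\prod_ls_{v_lj}\le\sum_{l=1}^d\Big(\sum_{j\in T_l}s_{v_lj}\Big)\prod_{l'\ne l}w_{v_{l'}}\le dt\,w_{\mathbf v}.$$
Therefore $b^2\le2dt\,b$, so $b\le2dt$. Reversing the order of the indices gives the same bound for the sets $B_i^-$. Adding the two bounds and using (4) proves the lemma. □

A *relocation* is a tuple $\kappa=(\kappa_1,\dots,\kappa_m)$, where $\kappa_i$ is a distribution on $Z_i$. Define
$$\nu_\kappa=\frac1m\sum_i\kappa_i,\qquad \Phi_t(\kappa)=\max_{(w,M,s)\in\mathcal W_t}\ \frac1m\sum_i\sum_{z\in Z_i}\kappa_i(z)\,w(V_{i,z}).$$

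**Theorem 1.** Let $t\ge1$.

(a) Some relocation satisfies $\Phi_t(\kappa)\le3d\,(t/m)^{1/d}$.

(b) Let $C$ be closed and convex, and let $R\subseteq[m]$. Suppose that every open halfspace disjoint from $C$ contains $x_i$ for at most $t$ indices $i\in R$. Then every relocation satisfies $\nu_\kappa(C)\ge|R|/m-\Phi_t(\kappa)$.

*Proof.* (a) By the minimax theorem, $\min_\kappa\Phi_t(\kappa)=\max_{\mathcal W_t}\frac1m\sum_ia_i$. By Lemma 2 and Jensen's inequality, this is at most $d(4dt/m)^{1/d}$. Finally, $(4d)^{1/d}<3$ for $d\ge2$.

(b) For each $i\in R$ and $z\in Z_i\setminus C$, choose one open halfspace that contains $z$ and is disjoint from $C$. Its cut $T$ satisfies $z\notin G_T$ and $|T\cap R|\le t$. Let $w$ be the indicator vector of the chosen triples $(i,z,T)$. Put $M=ww^\top$ and $s_{vj}=w_v\,1[j\in R]$. Constraints (1)–(3) hold, so
$$\frac1m\sum_{i\in R}\big(1-\kappa_i(C)\big)\le\Phi_t(\kappa).$$
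The claim follows because $\nu_\kappa(C)\ge\frac1m\sum_{i\in R}\kappa_i(C)$. □

## 4. Bound

### 4.1. Uniform bound for all convex classifiers

A relocation at a small scale $t$ loses little mass, while one at a large scale protects against more overfitting. We mix the scales with geometric weights. For $\delta\in(0,1)$, put
$$\Lambda=(d+3)\Big\lceil\log_2\frac{2m+1}{\delta}\Big\rceil,\qquad t_j=8\cdot4^j\Lambda,$$
and let $J$ be the least $j\ge1$ with $t_j\ge m$.

With each closed convex set $C$ we associate polyhedra
$$\mathbb R^d=P_J\supseteq\dots\supseteq P_1\supseteq C.$$
To form $P_j$, start from $P_{j+1}$. As long as some open halfspace disjoint from $C$ contains more than $t_j$ of the examples in the current polyhedron, remove that halfspace. These polyhedra are used only in the analysis.

**Lemma 3.** With probability at least $1-\delta$, every closed convex set $C$ satisfies
$$\mu(C)\le\sum_{j<J}2^{-j}\mu_m(P_j)+2^{1-J}.$$

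*Proof.* For $1\le k\le m$, consider the sets
$$(A_1\cap\dots\cap A_h)\setminus(A_1\cap\dots\cap A_k),\qquad 0\le h<k,$$
where the $A_l$ are closed halfspaces. Halfspaces have VC dimension $d+1$, so this class has at most $k(2m+1)^{k(d+1)}$ traces on $2m$ points. Apply (F3) with failure probability $\delta/m$ for each $k$. With probability at least $1-\delta$, for every $k$, every such set $A$ satisfies
$$\mu_m(A)-\mu(A)\le2\sqrt{\mu_m(A)\,k\Lambda/m}. \tag{5}$$

Assume this event and fix $C$. Put $p_j=\mu_m(P_j)$ and $b_j=p_{j+1}-p_j$. Let $k_j$ be the number of halfspaces removed at level $j$, so that $k_j\le mb_j/t_j$. The layer $P_{j+1}\setminus P_j$ is either empty or of the form above, with $k=\bar k_j:=\sum_{j\le l<J}k_l\le m$.

The layers partition the complement of $P_1$. By (5) and the AM–GM inequality,
$$\mu(P_1)-p_1\le\sum_{j<J}2\sqrt{b_j\bar k_j\Lambda/m}\le\sum_{j<J}2^{-j-1}b_j+\frac\Lambda m\sum_{j<J}2^{j+1}\bar k_j .$$
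Changing the order of summation bounds the last term by
$$\frac\Lambda m\sum_{l<J}2^{l+2}k_l\le\sum_{l<J}\frac{2^{l+2}\Lambda}{t_l}\,b_l=\sum_{l<J}2^{-l-1}b_l .$$
Hence $\mu(C)\le\mu(P_1)\le p_1+\sum_{j<J}2^{-j}(p_{j+1}-p_j)$. Since $p_J=1$, summation by parts gives the claim. □

For each $j<J$, choose a relocation $\kappa^j$ with $\Phi_{t_j}(\kappa^j)\le4d\,(t_j/m)^{1/d}$. Theorem 1(a) allows this, with room for numerical error. Our surrogate is the probability distribution
$$\nu_S=\sum_{j<J}2^{-j}\nu_{\kappa^j}+2^{1-J}\mu_m. \tag{6}$$

**Theorem 2.** For every distribution $\mu$ on $\mathbb R^d$, with probability at least $1-\delta$,
$$\Delta(\mu,\nu_S)\le\sum_{j<J}2^{-j}\Phi_{t_j}(\kappa^j)+2^{1-J}\le\begin{cases}32\,d\,(\Lambda/m)^{1/d}, & d\ge3,\\[2pt] 23\,(\log_2m)\sqrt{\Lambda/m}, & d=2.\end{cases}$$

*Proof.* Fix $C$. By the stopping rule for $P_j$, Theorem 1(b) applies with $t=t_j$ and $R=\{i:x_i\in P_j\}$. Thus
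$$\mu_m(P_j)\le\nu_{\kappa^j}(C)+\Phi_{t_j}(\kappa^j).$$
Substituting this into Lemma 3 proves the first inequality.

Since $t_J\ge m$, we have $2^{1-J}\le2^{-J}\cdot4d\,(t_J/m)^{1/d}$. The middle expression is therefore at most
$$4d\,(8\Lambda/m)^{1/d}\sum_{j=1}^J2^{-j(1-2/d)} .$$
For $d\ge3$, the sum is less than $1/(2^{1/3}-1)<4$, and $8^{1/d}\le2$. For $d=2$, the sum equals $J\le\log_2m$, and $8\sqrt8<23$. □

The middle expression can be computed from the data. The bound covers any intersection of halfspaces, including one trained on the same negative sample, and the number of hyperplanes does not appear in it. If $K$ is known to be much smaller than $m^{1-2/d}$, the usual VC bound for the empirical risk has the smaller error term.

### 4.2. Dimension-independent bound with a margin

Now suppose that $\mu$ is supported in the unit ball. Let $C^\gamma$ be the set of points within distance $\gamma$ of $C$, and define
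$$\Delta_\gamma(\mu,\nu)=\sup\{\mu(C)-\nu(C^\gamma):C\text{ closed and convex}\}.$$
A simpler relocation suffices here. It uses the nearest-point argument familiar from dimension-free Helly theorems (Adiprasito et al., 2020). Put $q=\lfloor4/\gamma^2\rfloor$.

**Lemma 4.** Let $\epsilon\in(0,1)$ and $\emptyset\ne A\subseteq[m]$. There are a set $B\subseteq A$ with $|B|\ge\epsilon^q|A|$ and a point $z$ in the unit ball with the following property. For every unit vector $u$, fewer than $\epsilon|B|$ indices $i\in B$ satisfy $u^\top x_i\le u^\top z-\gamma/2$.

*Proof.* Start with $B=A$, and let $z$ be the point of least norm in $\operatorname{conv}\{x_i:i\in B\}$. If some $u$ violates the property, replace $B$ by the indices that satisfy the inequality. This keeps at least an $\epsilon$ fraction of $B$.

The new point of least norm $z'$ satisfies $\|z'-z\|\ge\gamma/2$. It lies in the old hull, so $z^\top(z'-z)\ge0$. Hence $\|z'\|^2\ge\|z\|^2+\gamma^2/4$. All these norms are at most 1, so there are at most $q$ replacements. □

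**Theorem 3.** Let $0<\gamma\le1/2$. There is an estimator $\nu$ such that, in every dimension and for every $\mu$ on the unit ball, with probability at least $1-\delta$,
$$\Delta_\gamma(\mu,\nu)\le\frac{13}{\gamma}\,m^{-\gamma^2/9}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

*Proof.* Put $\epsilon=m^{-1/(2q+4)}\le m^{-\gamma^2/9}$. Apply Lemma 4 repeatedly to the unused indices until at most $\epsilon m$ remain. This produces disjoint groups $B_l$ with points $z_l$. Their number is at most
$$\lceil\epsilon^{-q}\ln(1/\epsilon)\rceil\le N:=\lfloor\epsilon^{-q-1}\rfloor .$$
Let $\nu$ put mass $|B_l|/m$ at $z_l$ and the remaining mass at the origin.

Fix a nonempty closed convex set $C$. If $z_l\notin C^\gamma$, choose a unit vector $u_l$ such that $u_l^\top x\le\beta_l:=u_l^\top z_l-\gamma$ on $C$. For all other $l\le N$, put $u_l=0$ and $\beta_l=0$. Consider the clipped sum of hinges
$$f(x)=\Big(1-\frac2\gamma\sum_{l=1}^N(u_l^\top x-\beta_l)_+\Big)_+ .$$
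It equals 1 on $C$. If $z_l\notin C^\gamma$, it vanishes on all but an $\epsilon$ fraction of $B_l$, by Lemma 4. Thus $\mu(C)\le\mathbb E_\mu f$ and $\mathbb E_{\mu_m}f\le\nu(C^\gamma)+2\epsilon$.

Affine functions with $\|u\|\le1$ and $|\beta|\le2$ have Rademacher complexity at most $3/\sqrt m$. By contraction and subadditivity, the class of all functions $f$ of the displayed form has complexity at most $6N/(\gamma\sqrt m)\le6\epsilon/\gamma$. The theorem follows from (F4), since $2\epsilon+12\epsilon/\gamma\le13\epsilon/\gamma$. □

## 5. Algorithm

Algorithm 1 computes the surrogate of Theorem 2. It does not use positive examples, so one run serves all later detection tasks with the same negative class.

> **Algorithm 1** Surrogate for the negative class
>
> **Input:** rational examples $x_1,\dots,x_m$ and a rational $\delta\in(0,1)$.
>
> 1. Sort the examples by first coordinate. List the cuts, the candidates $Z_i$ and the triples $V$.
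> 2. For $j=1,\dots,J-1$, find a relocation $\kappa^j$ that minimizes $\Phi_{t_j}$ to within $1/m$.
>
> **Output:** the distribution $\nu_S$ in eq. (6).

**Lemma 5.** Algorithm 1 can be run in time $m^{O(d^2)}$ times a polynomial in the bit length of the input. Its output satisfies Theorem 2.

*Proof.* There are at most $(m+1)^{d+1}$ cuts. They can be listed by adding one example at a time and testing each extension with a linear program. Each $Z_i$ has at most $(m+1)^{d^2-1}$ points, each found by lexicographic linear programming. Membership in $V$ is also a linear feasibility test. In particular, $n:=|V|=m^{O(d^2)}$.

The set $\mathcal W_t$ is bounded and has an explicit interior point. With $\eta=1/(8mn)$, take
$$w_v=\eta,\qquad s_{vj}=\eta/(2m),\qquad M=ww^\top+\eta^2I .$$
The row sums of $M$ are at most $\eta/(4m)$, so all constraints hold with slack inverse polynomial in $m$ and $n$. The ellipsoid method therefore evaluates $\Phi_t$ to any prescribed precision in polynomial time.

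The function $\Phi_t$ is convex, with a polynomially bounded Lipschitz constant. The same method minimizes it over the product of simplices to within $1/m$ (Grötschel et al., 1988). By Theorem 1(a), the result has value at most $3d(t/m)^{1/d}+1/m\le4d(t/m)^{1/d}$, as Theorem 2 requires. □

## 6. Lower Bounds

In this section an estimator is any measurable rule, possibly randomized, that maps $m$ examples to a probability distribution. There is no restriction on its support or running time.

### 6.1. Fixed dimension

We stretch the cube exponentially, following Bukh, Matoušek & Nivasch (2011). This reduces the problem to a volume argument for transport distances, of the kind used by Dudley (1969).

On $[0,1]^d$, use the metric $\rho(u,v)=\|u-v\|_1/d$. For $\eta>0$, put $\theta=(\ln d)/\eta$ and define
$$\varphi(u)_i=e^{\theta u_i},\qquad\psi(x)_i=\min\{1,\ \theta^{-1}\ln\max(x_i,1)\}.$$
Then $\psi$ maps $\mathbb R^d$ to the cube, and $\psi\circ\varphi$ is the identity.

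**Lemma 6.** Let $\mu$ be the image under $\varphi$ of a distribution $\bar\mu$ on the cube. Let $\bar\nu$ be the image under $\psi$ of a distribution $\nu$ on $\mathbb R^d$. Then every $f$ that is 1-Lipschitz for $\rho$ satisfies
$$\mathbb E_{\bar\mu}f-\mathbb E_{\bar\nu}f\le3\Delta(\mu,\nu)+2\eta .$$

*Proof.* We may assume $f(0)=0$. Put $L(u)=\frac1d\sum_iu_i$ and $g=f+L$. The function $g$ is nondecreasing in each coordinate, is 2-Lipschitz, and takes values in $[0,2]$.

Let $C_\tau=\operatorname{conv}\varphi(\{g\ge\tau\})$, which is compact, and let $z\in C_\tau$. The linear function $y\mapsto\sum_iy_i/z_i$ equals $d$ at $z$. It is therefore at most $d$ at some $\varphi(u)$ with $g(u)\ge\tau$. For this $u$ and every $i$ we have $\varphi(u)_i\le dz_i$, so $u_i\le\psi(z)_i+\eta$. It follows that $g(\psi(z))\ge\tau-2\eta$. Hence
$$\bar\mu\{g\ge\tau\}\le\mu(C_\tau)\le\bar\nu\{g+2\eta\ge\tau\}+\Delta .$$
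Integrating over $\tau\in[0,2]$ gives $\mathbb E_{\bar\mu}g-\mathbb E_{\bar\nu}g\le2\eta+2\Delta$.

For $0\le\tau<1$, the set $\{x:\psi(x)_i\le\tau\}$ is a closed halfspace. Thus $\bar\nu\{u_i>\tau\}\le\bar\mu\{u_i>\tau\}+\Delta$. Integrating and averaging over $i$ gives $\mathbb E_{\bar\nu}L-\mathbb E_{\bar\mu}L\le\Delta$. Adding the two inequalities proves the lemma. □

**Theorem 4.** For every estimator $\nu$ there is a distribution $\mu$ on $\mathbb R^d$ such that $\Delta(\mu,\nu)\ge m^{-1/d}/350$ with probability at least $1/2$.

*Proof.* Put $r=(16m)^{-1/d}/(2e)$ and $\eta=r/32$. Draw $2m$ independent uniform points in the cube, and let $\bar\mu$ be uniform on them. Define $\mu$ and $\bar\nu$ as in Lemma 6.

Let $U$ be the set of these points that the sample does not select, so $|U|\ge m$. Condition on the selected indices, the selected points and the estimator's randomness. Then $\bar\nu$ is fixed, and the points of $U$ are still independent and uniform.

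The function $f=(r-\rho(\cdot,U))_+$ is 1-Lipschitz, and $\mathbb E_{\bar\mu}f\ge r/2$. A $\rho$-ball of radius $r$ has volume at most
$$(2rd)^d/d!\le(2er)^d=1/(16m).$$
So the expectation of $\mathbb E_{\bar\nu}f$ over $U$ is at most $r/8$. By Markov's inequality, $\mathbb E_{\bar\nu}f\le r/4$ with probability at least $1/2$.

On this event, Lemma 6 gives $3\Delta\ge r/4-r/16$. Hence $\Delta\ge r/16\ge m^{-1/d}/350$. By averaging, some fixed choice of the $2m$ points gives the event probability at least $1/2$. □

The deficit is invariant under scaling, so the theorem also holds for distributions on the unit ball. A margin is therefore necessary in Theorem 3.

### 6.2. Margin

**Theorem 5.** Let $0<\gamma\le1/4$. For every $m$ there is a dimension in which the following holds. For every estimator $\nu$, some $\mu$ on the unit ball satisfies, with probability at least $1/2$,
$$\Delta_\gamma(\mu,\nu)\ge(32m)^{-128\gamma^2}/272 .$$

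*Proof.* Put $r=\lfloor1/(16\gamma^2)\rfloor\ge1/(32\gamma^2)$ and $n=\lceil16(32m)^{4/r}\rceil$. Split the coordinates of $\mathbb R^{rn}$ into $r$ blocks of size $n$. Encode a word $a\in[n]^r$ by the unit vector
$$v(a)=r^{-1/2}\sum_{j=1}^re_{j,a_j}.$$
The inner product of two encodings is the fraction of positions in which the words agree. Their convex hull $\Pi$ is a product of simplices.

Let $\nu'$ be the image of $\nu$ under the nearest-point projection onto $\Pi$. Projection does not increase distances to subsets of $\Pi$. Thus $\mu(C)\le\nu'(C^\gamma)+\Delta_\gamma(\mu,\nu)$ for every closed convex $C\subseteq\Pi$. For $z\in\Pi$, let $a(z)$ be the word that records the first largest coordinate in each block.

Let $\mu$ be uniform on the encodings of $2m$ independent uniform words. Let $U$ be the list of words whose indices the sample does not select. Let $E$ be the set of $z\in\Pi$ for which $a(z)$ agrees with some word of $U$ in at least $r/4$ positions. Each fixed $z$ lies in $E$ with probability at most $2m\,2^rn^{-r/4}\le1/16$. Conditioning as in Theorem 4, we get $\nu'(E)\le1/8$ with probability at least $1/2$.

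Assume this event, and suppose that $\Delta_\gamma\le1/(16n)$. Call a block of $z$ *decided* if one of its coordinates is at least $3/(4\sqrt r)$. For a fixed block $j$, the $n$ faces $\{z\in\Pi:z_{j,h}=r^{-1/2}\}$, $h\in[n]$, have total $\mu$-probability 1. Since $\gamma\le1/(4\sqrt r)$, their $\gamma$-neighborhoods in $\Pi$ are disjoint, and block $j$ is decided on each of them. So block $j$ is undecided with $\nu'$-probability at most $n\Delta_\gamma\le1/16$.

By Markov's inequality, outside a set of $\nu'$-probability at most $1/4$, at least $3r/4$ blocks are decided. Every such $z$ satisfies $z^\top v(a(z))\ge9/16$.

Let $C=\operatorname{conv}v(U)$. If such a $z$ lies in $C^\gamma$, then some $a\in U$ has $v(a)^\top v(a(z))\ge9/16-\gamma>1/4$, so $z\in E$. Hence $\nu'(C^\gamma)\le1/4+1/8$, whereas $\mu(C)\ge1/2$. This gives $\Delta_\gamma\ge1/8$, a contradiction.

Therefore $\Delta_\gamma>1/(16n)$ on the event, and $n\le17(32m)^{128\gamma^2}$. Averaging fixes the $2m$ words. □

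## 7. Conclusions and Future Work

A negative sample can be converted into one distribution that bounds the false-positive rate of all convex classifiers, with no assumption on the population. The optimal error is $m^{-1/d}$ up to logarithmic factors, and it is attained in polynomial time for fixed $d$. With a margin, the optimal dimension-independent exponent is $\Theta(\gamma^2)$.

Several gaps remain. For fixed $d\ge3$, our upper and lower bounds differ by a factor of order $(\log m)^{1/d}$, and in the plane by $(\log m)^{3/2}$. The constant in the margin exponent is not determined, and we make no running-time claim for the estimator of Theorem 3. Finally, the semidefinite program is far too large for practical use. It is open whether a much smaller set of candidates and cuts can achieve the same rate.

## References

Adiprasito, K., Bárány, I., Mustafa, N. H., and Terpai, T. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 64, 2020.

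Alon, N. and Kleitman, D. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, 96, 1992.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Bousquet, O., Boucheron, S., and Lugosi, G. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*. Springer, 2004.

Bukh, B., Matoušek, J., and Nivasch, G. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.*, 182, 2011.

Bukh, B. and Nivasch, G. One-sided epsilon-approximants. In *A Journey Through Discrete Mathematics*. Springer, 2017.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

Dudley, R. M. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

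Harms, N. and Yoshida, Y. Downsampling for testing and learning in product distributions. arXiv:2007.07449, 2020.

Kalai, G. Intersection patterns of convex sets. *Israel J. Math.*, 48, 1984.

Knauer, C. and Werner, D. Erdős–Szekeres and testing weak epsilon-nets are NP-hard in 3 dimensions – and what now? Preprint, 2011.

Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C., and Jordan, M. I. A robust minimax approach to classification. *JMLR*, 3, 2003.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lovász, L. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

Marshall, A. W. and Olkin, I. Multivariate Chebyshev inequalities. *Ann. Math. Statist.*, 31, 1960.

Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

Mustafa, N. H. and Ray, S. Weak $\epsilon$-nets have basis of size $O(1/\epsilon\log(1/\epsilon))$ in any dimension. *Comput. Geom.*, 40, 2008.

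Osadchy, M., Hazan, T., and Keren, D. K-hyperplane hinge-minimax classifier. In *ICML*, 2015.

Ranga Rao, R. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 33, 1962.
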